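\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{Generic tree tensor networks have no spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for almost every teacher with ranks at least two, the squared loss of a tree tensor network has no spurious local minima. This holds on every tree and for all bond dimensions at least those of the teacher. Earlier results required a regularizer or covered only local minima of minimum norm. For tensor trains more is true: every second-order critical point represents either the teacher or zero. Hence gradient flow recovers the teacher from almost every initial point whose loss is below that of the zero tensor. The words ``almost every teacher'' cannot be dropped. Tensor trains with $N$ modes of dimension $d$ are free of spurious local minima for \emph{all} targets of rank $r$, $2\le r\le d$, exactly when the bond dimension exceeds $(r-1)d^{N-2}$. Our main tool is a perturbation of the teacher, which shows that generically every local minimum has the largest possible ranks.
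\end{abstract}

\section{Introduction}

There are few deep models for which we can say whether local search may get stuck. Deep linear networks are the best understood: under the squared loss, all their local minima are global~\cite{baldi,kawaguchi}. Tree tensor networks are the natural next case. Each node applies a multilinear map to the outputs of its children, so the network is a nonlinear function of its inputs. The class contains the Tucker, hierarchical Tucker~\cite{hackbusch} and tensor train~\cite{oseledets} formats. It is used for supervised learning~\cite{stoudenmire} and as a model of convolutional and recurrent networks~\cite{cohen,khrulkov}. In this paper we determine whether these networks have spurious local minima when they are large enough to represent the target.

Frandsen and Ge~\cite{frandsen} proved that Tucker decomposition of a representable third-order tensor has none, once a suitable regularizer is added. Furman, W\"aldchen, Bei and Hodgkinson~\cite{furman} recently treated all trees without a regularizer. They showed that a local minimum is global if it has minimum norm among the parameters representing the same tensor, and that any non-global critical point is rank-deficient. This leaves the local minima that do not have minimum norm. They matter for training: at a point of minimum norm adjacent nodes are balanced, while gradient flow preserves whatever imbalance it starts with. We show that for a generic target no condition on the local minimum is needed.

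Fix a tree with at least one edge. Each node $v$ has an input space $H_v=\R^{d_v}$, where $d_v=1$ means that $v$ has no input. Each edge $e$ has a \emph{bond dimension} $R_e\ge1$. A parameter $\theta\in\Theta_R$ consists of one \emph{core} $\theta_v\in H_v\otimes\bigotimes_{e\ni v}\R^{R_e}$ per node. Contracting the cores along the edges gives a tensor $X(\theta)\in H=\bigotimes_vH_v$. For a target $T\in H$, the loss is
\[L(\theta)=\tfrac12\|X(\theta)-T\|^2 ,\]
with the Frobenius norm. This is the excess population risk of the predictor $\langle X(\theta),\bigotimes_v x_v\rangle$ when the feature vectors $x_v$ are independent and whitened.

Removing an edge $e$ splits the modes into two groups, which turns a tensor $Y$ into a matrix. Write $\rank_eY$ for its rank. A \emph{teacher} with bond dimensions $r=(r_e)$ is a target $T=X(\phi)$ with $\phi\in\Theta_r$, and ``almost every teacher'' refers to Lebesgue measure on $\Theta_r$. We call $r$ \emph{feasible} if some teacher, and therefore almost every one, has $\rank_eT=r_e$ for all $e$. Inequalities and minima of vectors are taken entrywise.

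\begin{theorem}\label{thm:main}
Let $r\ge2$ be feasible. For almost every teacher $T$ with bond dimensions $r$, and for every $R\ge r$, each local minimum $\theta\in\Theta_R$ of $L$ satisfies $X(\theta)=T$.
\end{theorem}

No over-parameterization is required, since $R=r$ is allowed. The theorem follows from a structural property that also holds for networks too small to fit the target.

\begin{theorem}\label{thm:rank}
Let $r$ and $q=\min(r,R)$ be feasible, with $q\ge2$. For almost every teacher with bond dimensions $r$, each local minimum $\theta\in\Theta_R$ of $L$ satisfies $\rank_eX(\theta)=q_e$ for all $e$.
\end{theorem}

In~\cite{furman}, the difficulty of learning hard targets is traced to degenerate saddle points. For generic teachers we can say where such points lie. A critical point is \emph{second-order critical} if its Hessian is positive semidefinite.

\begin{theorem}\label{thm:second}
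Let $r$ be feasible and $R\ge r$. For almost every teacher with bond dimensions $r$, the following holds at each second-order critical point $\theta$ of $L$.
\begin{enumerate}
\item[(a)] If $d_v\ge2$ for all $v$, as in a tensor train, then $X(\theta)=T$ or $X(\theta)=0$.
\item[(b)] If $r\ge2$ and every node with $d_v=1$ has degree at least three, as in the Tucker format, then the only other possibility is that $X(\theta)$ has rank one across all the edges at one such node.
\end{enumerate}
\end{theorem}

Part (a) has no counterpart for deep linear networks, which have non-strict saddles that represent nonzero matrices~\cite{achour}. It gives a global convergence guarantee.

\begin{corollary}\label{cor:flow}
In the setting of Theorem~\ref{thm:second}(a), for almost every teacher and almost every $\theta(0)$ with $L(\theta(0))<\frac12\|T\|^2$, the gradient flow $\dot\theta=-\nabla L(\theta)$ converges to a global minimum.
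\end{corollary}

The condition on the initial loss is mild. Any $\theta$ with $\langle X(\theta),T\rangle\ne0$ meets it after one core is multiplied by a small scalar of the right sign.

Finally, there are exceptional targets, and for tensor trains we find exactly how much over-parameterization they require.

\begin{theorem}\label{thm:worst}
Let the tree be a path on $N\ge3$ nodes, with all $d_v=d$ and all $R_e=R$. Let $2\le r\le\min(d,R)$. Then $L$ has no spurious local minima for every target with ranks at most $r$ if and only if
\[R>(r-1)d^{N-2}.\]
If $R\le(r-1)(d-1)^{N-2}$, the relative error $\|X(\theta)-T\|/\|T\|$ at a local minimum can be arbitrarily close to one.
\end{theorem}

For comparison, bond dimension $d^{\lfloor N/2\rfloor}$ is enough to represent every tensor.

\paragraph{Overview of the proof.}
At a critical point, $X=X(\theta)$ is the orthogonal projection of $T$ onto the space of tensors obtained by changing any one core. At a rank-deficient local minimum, some cores can be moved without changing $X$. We use such moves to find a path of nodes for which the projection property holds as if the whole path were a single core. Thus a certain projection of $T$ has lower rank than its dimensions suggest. For a fixed projection this would clearly be non-generic. The difficulty is that the projection is determined by $X$, and so depends on $T$. We therefore perturb the teacher in a direction normal to the matrices of the same rank as an unfolding of $X$. Because the Hessian is positive semidefinite, the relevant part of the projection does not respond to first order, and the low rank cannot persist.

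\subsection{Related work}

The closest results are those of~\cite{frandsen,furman}. They apply to every representable target, but change the loss or restrict the local minimum. Theorem~\ref{thm:worst} shows that without such a change or restriction some targets must be excluded, and Theorem~\ref{thm:main} shows that a null set is enough. Our Lemma~\ref{lem:fullrank} is a version of Theorem~5.2 of~\cite{furman}, proved by the same kind of induction from the leaves.

Laurent and von Brecht~\cite{laurent} and Zhang~\cite{zhang} studied deep linear networks by making rank-one changes to the layers that preserve the product, and then using criticality at the new point. Lemma~\ref{lem:slide} carries their technique over to trees. For a chain of matrices it gives full rank at every spurious local minimum~\cite{zhang}. For tensor trains that conclusion fails, by Theorem~\ref{thm:worst}. Treating adjacent cores as one is the idea behind two-site DMRG and MALS~\cite{holtz}.

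Benign landscapes for generic data are known for the Burer--Monteiro method~\cite{boumal}, and semialgebraic geometry is a standard route to generic optimality conditions~\cite{drusvyatskiy}. In those works the cost can be perturbed in every direction. Here the target must keep its low ranks, which leaves very few directions. Spurious local minima under over-parameterization are known for tensor rings~\cite{chen} and symmetric CP decomposition~\cite{wang}. Local minima of energy functions over matrix product states are studied in~\cite{mps}. Our deduction of Corollary~\ref{cor:flow} follows the plan used for deep linear networks in~\cite{bah}.

\section{Preliminaries}

This section sets up notation and records the outside results that the proofs use.

\paragraph{Unfoldings.}
We regard each edge as a pair of directed edges $e=(u,v)$ and $\bar e=(v,u)$. The \emph{tail} of $e$ is the set of nodes on the side of $u$, and $H_e$ is the tensor product of their input spaces. The \emph{predecessors} of $e$ are the edges $(w,u)$ with $w\neq v$, and they form the set $p(e)$. For $Y\in H=H_e\otimes H_{\bar e}$, let $Y_e$ be the corresponding matrix with columns in $H_e$, so that $Y_{\bar e}=Y_e^\top$. Projecting the factor $H_f$ onto the column space $\col Y_f$ does not change $Y$. Hence
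\begin{equation}\label{eq:nest}
\col Y_e\subseteq H_u\otimes\bigotimes_{f\in p(e)}\col Y_f,
\qquad \rank_eY\le d_u\prod_{f\in p(e)}\rank_fY .
\end{equation}
In particular, every feasible vector satisfies this inequality. For $X=X(\theta)$ we write
\[\cX_e=\col X_e,\qquad \cT_e=\col T_e,\qquad \rho_e=\rank_eX,\]
and $P_e$ for the orthogonal projector onto $\cX_e$. We call $e=(u,v)$ \emph{wide} if $d_u\prod_{f\in p(e)}\rho_f>\rho_e$.

\paragraph{Interfaces.}
For $e=(u,v)$, let $\theta_e$ be the core $\theta_u$ arranged as a matrix with $R_e$ columns. Contracting the tail of $e$ gives the \emph{interface} $A_e=(I\otimes\bigotimes_{f\in p(e)}A_f)\,\theta_e$. Put $\cS_e=\col A_e$, $s_e=\dim\cS_e$ and $\cK_e=H_u\otimes\bigotimes_{f\in p(e)}\cS_f$. Then
\begin{equation}\label{eq:interface}
X_e=A_eA_{\bar e}^\top,\qquad \cX_e\subseteq\cS_e\subseteq\cK_e,\qquad s_e\le d_u\prod_{f\in p(e)}s_f .
\end{equation}
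For any $z\in\cK_e$ and $w\in\R^{R_e}$, moving $\theta_u$ along a suitable line changes $A_e$ to $A_e+tzw^\top$. If $A_{\bar e}w=0$, this move does not change $X$. We call $e$ \emph{loose} if $A_{\bar e}$ has a nonzero kernel, that is, if $s_{\bar e}<R_e$. If $e$ is not loose, then $\cX_e=\cS_e$. So $s_e>\rho_e$ implies that $e$ is loose.

\paragraph{Critical points.}
For a connected set $B$ of nodes, let $\partial B$ be the set of directed edges that enter $B$ from outside. Define
\[\cX(B)=\bigotimes_{v\in B}H_v\otimes\bigotimes_{f\in\partial B}\cX_f ,\]
and define $\cS(B)$ and $\cT(B)$ in the same way. We write $\cX(v)$ for $\cX(\{v\})$. Note that $X\in\cX(B)\subseteq\cS(B)$. We call $B$ \emph{stationary} if $T-X\perp\cX(B)$, that is, if $X$ is the orthogonal projection of $T$ onto $\cX(B)$.

The tensor $X$ is linear in $\theta_v$, with range $\cS(v)$. So $\theta$ is critical exactly when $T-X\perp\cS(v)$ for all $v$, and then every single node is stationary. For $e=(u,v)$ we have $\cX_e\otimes\cX_{\bar e}\subseteq\cX(u)$ by~\eqref{eq:nest}. Thus at a critical point
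\begin{equation}\label{eq:crit}
X_e=P_eT_eP_{\bar e},\qquad\text{which gives}\qquad \rho_e\le\rank_eT\quad\text{and}\quad P_e\cT_e=\cX_e .
\end{equation}
Local minima need not be strict. A local minimum is \emph{spurious} if its loss exceeds the infimum of $L$.

\paragraph{Curves of constant rank.}
If $M(t)$ is a $C^1$ curve of matrices of constant rank, then
\begin{equation}\label{eq:tangent}
y^\top\dot M(0)z=0\qquad\text{whenever } y^\top M(0)=0 \text{ and } M(0)z=0 .
\end{equation}
To see this, extend $z$ to a $C^1$ curve in $\ker M(t)$ and differentiate $y^\top M(t)z(t)=0$.

\bigskip
We use two known theorems. The first combines semialgebraic choice with $C^1$ cell decomposition~\cite{dries}.

\begin{theorem}\label{thm:select}
Let $\Omega\subseteq\R^m\times\R^n$ be semialgebraic. If its projection to $\R^m$ has positive measure, then $\Omega$ contains the graph of a $C^1$ map defined on a nonempty open subset of $\R^m$.
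\end{theorem}

The second combines {\L}ojasiewicz's theorem~\cite{loja} with the saddle avoidance theorem of~\cite{lee}, applied to the time-one map of the flow.

\begin{theorem}\label{thm:loja}
Suppose that all forward trajectories of the gradient flow of a polynomial are bounded. Then each converges to a critical point, and for almost every initial point the limit is second-order critical.
\end{theorem}

\section{Proofs}

Let $T$ be a teacher with ranks $r$, and let $X\neq0$. A path $v_0,\dots,v_k$ with $k\ge1$ is a \emph{bridge} for $X$ if
\begin{enumerate}
\item[(i)] there is a number $\rho$ such that $\rho_e=\rho<r_e$ on every edge of the path;
\item[(ii)] the edges $(v_0,v_1)$ and $(v_k,v_{k-1})$ are wide;
\item[(iii)] the set $\{v_0,\dots,v_k\}$ is stationary.
\end{enumerate}
These conditions depend only on $X$ and $T$. The argument rests on the next two lemmas.

\begin{lemma}\label{lem:generic}
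Let $r$ be feasible and let $R$ be arbitrary. For almost every teacher, there is no second-order critical point $\theta\in\Theta_R$ such that $X(\theta)$ is nonzero and has a bridge.
\end{lemma}

\begin{lemma}\label{lem:bridge}
Let $T$ have ranks $r$, and let $q=\min(r,R)\ge2$ be feasible. At every local minimum, $X\ne0$. If in addition $\rho_e<q_e$ for some $e$, then $X$ has a bridge.
\end{lemma}

\begin{proof}\textbf{(Theorem~\ref{thm:rank})}
A local minimum is second-order critical. It has $\rho_e\le q_e$ for all $e$, by~\eqref{eq:interface} and~\eqref{eq:crit}. For almost every teacher, the two lemmas rule out strict inequality.
\end{proof}

To obtain Theorem~\ref{thm:main} we need one more fact.

\begin{lemma}\label{lem:fullrank}
If $\theta$ is critical and $\rho_e=\rank_eT$ for all $e$, then $X=T$.
\end{lemma}
\begin{proof}
We show that $\cX_e=\cT_e$ by induction on the size of the tail of $e=(u,v)$. Suppose this holds for the predecessors of $e$. Then $T\in H_u\otimes\bigotimes_{f\in p(e)}\cX_f\otimes H_{\bar e}$, so stationarity of $u$ gives $X_e=T_eP_{\bar e}$. Hence $\cX_e\subseteq\cT_e$, and the dimensions agree. This completes the induction. Now $T\in\cT(u)=\cX(u)$ for any node $u$, so $X=T$.
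\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
For each $R\ge r$, apply Theorem~\ref{thm:rank} with $q=r$ and then Lemma~\ref{lem:fullrank}. The union of the exceptional sets over the countably many $R$ is null.
\end{proof}

We turn to Lemma~\ref{lem:bridge}. The first step, valid for every target, shows that stationarity extends across loose edges.

\begin{lemma}\label{lem:slide}
For every local minimum $\theta^0$ there is a local minimum $\theta$ with $X(\theta)=X(\theta^0)$ and the following property. If $B$ is connected, $v\in B$, and every edge inside $B$ that points toward $v$ is loose at $\theta$, then $B$ is stationary.
\end{lemma}
\begin{proof}
Take an open ball around $\theta^0$ on which $L\ge L(\theta^0)$. Let $F$ be the set of points in this ball that represent $X=X(\theta^0)$. All of them are local minima. Choose $\theta\in F$ to maximize $\sum_es_e$. Rank is lower semicontinuous, so every $s_e$ is constant on a relatively open neighborhood $F'$ of $\theta$ in $F$. The same edges are therefore loose throughout $F'$.

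We show that $T-X\perp\cS(B)$ at every point of $F'$, by growing $B$ from $v$ one node at a time. For $B=\{v\}$ this is criticality. Suppose it holds for $B$, and let $e\in\partial B$ be a loose edge starting at $u$. Fix a point of $F'$, a unit vector $w\in\ker A_{\bar e}$, and vectors
\[z\in\cK_e,\qquad y\in\bigotimes_{x\in B}H_x\otimes\bigotimes_{f\in\partial B\setminus\{e\}}\cS_f .\]
Move $\theta_u$ so that $A_e$ becomes $A_e+tzw^\top$. For small $t\ne0$ the new point is in $F'$, and the other interfaces entering $B$ are unchanged. The hypothesis at the old and the new point gives
\[\langle T-X,\,A_ew\otimes y\rangle=0,\qquad \langle T-X,\,(A_ew+tz)\otimes y\rangle=0 .\]
Hence $T-X\perp z\otimes y$. These tensors span $\cS(B\cup\{u\})$.
\end{proof}

Next, suppose that $X\ne0$, that $q$ is feasible, and that $\rho_e<q_e$ for some $e$. Let $\rho\ge1$ be the least value of $\rho_e$ over such edges, and put
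\[\cE=\{e:\ \rho_e=\rho<q_e\}.\]
This set of directed edges is closed under reversal.

\begin{lemma}\label{lem:narrow}
If $e=(u,v)\in\cE$ is not wide, then $d_u=1$, one predecessor of $e$ lies in $\cE$, and every other predecessor $f$ has $\rho_f=1$. If $q\ge2$, then all predecessors of $e$ lie in $\cE$.
\end{lemma}
\begin{proof}
By~\eqref{eq:nest},
\[d_u\prod_{f\in p(e)}\rho_f=\rho<q_e\le d_u\prod_{f\in p(e)}q_f .\]
So some predecessor has $\rho_f<q_f$, and $\rho_f\ge\rho$ by the choice of $\rho$. The equality on the left forces $\rho_f=\rho$ and makes all the other factors equal to one. If $q\ge2$ and $f'$ is another predecessor, then $\rho_{f'}=1<q_{f'}$. Thus $\rho=1$ and $f'\in\cE$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:bridge})}
We work at the point $\theta$ given by Lemma~\ref{lem:slide}.

Suppose first that $X=0$. Since $A_gA_{\bar g}^\top=0$, every edge $g$ with $A_g\neq0$ is loose. If no interface vanishes, then all edges are loose. Otherwise choose $e=(u,v)$ with $A_e=0$ and with the smallest possible tail. Let $g$ be an edge pointing toward $u$. If $g$ lies inside the tail of $e$, then $A_g\neq0$ by the choice of $e$. If not, then the tail of $\bar g$ contains the tail of $e$, so $A_{\bar g}=0$. Either way $g$ is loose. In all cases Lemma~\ref{lem:slide} shows that the whole tree is stationary. This gives $T=X=0$, a contradiction.

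So $X\neq0$. Assume that $\rho_e<q_e$ for some $e$, and define $\rho$ and $\cE$ as above. Let $\cE^+=\{e\in\cE:s_e>\rho\}$. An edge $g\in\cE$ is loose if $g\in\cE^+$. It is also loose if $\bar g\notin\cE^+$, because then $s_{\bar g}=\rho<R_g$. If $\cE^+$ is nonempty, choose $e=(u,v)\in\cE^+$ with the largest tail. Otherwise choose any $e=(u,v)\in\cE$.

Starting from $e$, pass repeatedly to a predecessor until the current edge is wide. By Lemma~\ref{lem:narrow} this is possible and stays within $\cE$. It ends because the tails shrink. If $g=(x,y)\in\cE^+$ is not wide, then
\[d_x\prod_{f\in p(g)}s_f\ \ge\ s_g\ >\ \rho\ =\ d_x\prod_{f\in p(g)}\rho_f ,\]
so $g$ has a predecessor in $\cE^+$. When $\cE^+$ is nonempty we always choose such a predecessor. Whether or not $\cE^+$ is empty, every edge of this walk is loose and points toward $v$.

Make a second walk in the same way from $\bar e$, with arbitrary predecessors. Every edge $g$ visited after $\bar e$ points toward $v$, and $\bar g$ has a larger tail than $e$. Hence $\bar g\notin\cE^+$, and $g$ is loose.

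The two walks together form a path through $v$. Its edges are in $\cE$, which gives (i). The stopping rule gives (ii), and Lemma~\ref{lem:slide} gives (iii).
\end{proof}

We now come to the perturbation of the teacher.

\begin{proof}\textbf{(Lemma~\ref{lem:generic})}
Consider a critical point with a bridge $v_0,\dots,v_k$, and put $e_j=(v_j,v_{j+1})$. Define orthogonal projectors $Q_j$ on $H_{e_j}$ for $0\le j<k$, and $Q_*$ on $H_{\bar e_{k-1}}$, by
\[Q_0=I\otimes\bigotimes_{f\in p(e_0)}P_f,\qquad
Q_j=I\otimes Q_{j-1}\otimes\bigotimes_{f\in p(e_j)\setminus\{e_{j-1}\}}P_f,\qquad
Q_*=I\otimes\bigotimes_{f\in p(\bar e_{k-1})}P_f .\]
They act as the identity on the input spaces of the path, and as $P_f$ on each branch $f$ that enters it. By~\eqref{eq:nest}, the range of $Q_j$ contains $\cX_{e_j}$ and the range of $Q_*$ contains $\cX_{\bar e_{k-1}}$. Let
\[M_j=Q_jT_{e_j}\quad(0\le j<k),\qquad M_k=Q_{k-1}T_{e_{k-1}}Q_* .\]
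Condition (iii) says that $M_k=X_{e_{k-1}}$, so $\rank M_k=\rho$. By~\eqref{eq:crit}, every $M_j$ has rank at least $\rho$.

Suppose the lemma fails. There are finitely many choices for the path, the ranks $\rho_e$, and the ranks of the $M_j$. For each choice, consider the pairs $(\phi,\theta)$ such that $T=X(\phi)$ has ranks $r$ and $\theta$ is a second-order critical point with this bridge and these ranks. They form a semialgebraic set. By Theorem~\ref{thm:select}, one of these sets contains the graph of a $C^1$ map $\phi\mapsto\theta(\phi)$ on an open set. All the listed ranks are constant along this map. Fix a point $\phi$ of the open set.

\medskip\noindent\emph{Step 1: the direction.}
Let $j$ be the first index with $\rank M_j=\rho$. Write $M=M_j=QT_eQ'$, where $(e,Q,Q')=(e_j,Q_j,I)$ if $j<k$, and $(e,Q,Q')=(e_{k-1},Q_{k-1},Q_*)$ if $j=k$. Note that $P_eQ=P_e$ and $P_{\bar e}Q'=P_{\bar e}$. We claim that there are $a\in H_e$ and $b\in H_{\bar e}$ with
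\begin{equation}\label{eq:ab}
a\otimes b\in\cT(v_j),\qquad P_ea=0,\quad P_{\bar e}b=0,\qquad Qa\neq0,\quad Q'b\neq0 .
\end{equation}

It is enough to write $\cT(v_j)=\cA\otimes\cA'$ with $\cA\subseteq H_e$, $\cA'\subseteq H_{\bar e}$, $\dim Q\cA>\rho$ and $\dim Q'\cA'>\rho$. Indeed, $P_e$ has rank $\rho$, so it then annihilates some nonzero $Qa\in Q\cA$, and $P_ea=P_eQa=0$. The vector $b$ is found in the same way.

If $j<k$, take $\cA=H_{v_j}\otimes\bigotimes_{f\in p(e)}\cT_f$ and $\cA'=\cT_{\bar e}$. Then $\dim Q'\cA'=r_e>\rho$ by (i). Recall that $P_f\cT_f=\cX_f\ne0$ for every $f$. For $j=0$ this gives $\dim Q\cA=d_{v_0}\prod_{f\in p(e)}\rho_f>\rho$ by (ii). For $j>0$ it gives $\dim Q\cA\ge\dim Q_{j-1}\cT_{e_{j-1}}=\rank M_{j-1}>\rho$.

If $j=k$, take $\cA=\cT_e$ and $\cA'=H_{v_k}\otimes\bigotimes_{f\in p(\bar e)}\cT_f$. Then $\dim Q\cA=\rank M_{k-1}>\rho$, and $\dim Q'\cA'>\rho$ by (ii). This proves~\eqref{eq:ab}.

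\medskip\noindent\emph{Step 2: the response of the critical point.}
Let $J$ be the Jacobian of $\theta\mapsto X(\theta)$ at $\theta(\phi)$, and let $\nabla^2L$ be the Hessian there. For any node $v$ and any $D\in\cT(v)$, moving the teacher core $\phi_v$ along a line changes $T$ to $T+tD$. Let $\xi_D$ be the derivative of $\theta(\phi)$ along this line. Differentiating the criticality equation $J^\top(X-T)=0$ gives
\[(\nabla^2L)\,\xi_D=J^\top D .\]
From now on, $T(t)$ and $X(t)$ refer to the direction $a\otimes b$. Put $\xi=\xi_{a\otimes b}$ and $\dot X=J\xi$. The matrices $X_e(t)$ have constant rank, so~\eqref{eq:tangent} and~\eqref{eq:ab} give
\[\xi^\top(\nabla^2L)\,\xi=\langle a\otimes b,\dot X\rangle=a^\top\dot X_eb=0 .\]
Since the Hessian is positive semidefinite, $(\nabla^2L)\,\xi=0$. For every node $v$ and every $D\in\cT(v)$ we now get $\langle D,\dot X\rangle=\xi_D^\top(\nabla^2L)\,\xi=0$. By~\eqref{eq:nest}, this implies
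\begin{equation}\label{eq:still}
\dot X\perp\cT_f\otimes\cT_{\bar f}\qquad\text{for every edge }f .
\end{equation}

\medskip\noindent\emph{Step 3: the rank cannot stay constant.}
Let $f$ be an edge entering the path. By~\eqref{eq:crit}, $X_f\cT_{\bar f}=X_fP_{\bar f}\cT_{\bar f}=\cX_f$. So there is a matrix $C_f$, with $\rho_f$ columns in $\cT_{\bar f}$, such that the columns of $X_fC_f$ are an orthonormal basis of $\cX_f$. Put $U_f(t)=X_f(t)C_f$. Since $\rho_f$ is constant, the columns of $U_f(t)$ are a basis of $\cX_f(t)$ for small $t$. By~\eqref{eq:still},
\begin{equation}\label{eq:basis}
\dot U_f^\top T_f=C_f^\top\dot X_f^\top T_f=0 .
\end{equation}
Each of $Q$ and $Q'$ is a tensor product of identities and projectors $P_f$. Replace every $P_f$ by $U_f(t)$ to obtain matrices $U(t)$ and $U'(t)$. Their columns are bases of the ranges of $Q(t)$ and $Q'(t)$, and at $t=0$ these bases are orthonormal. Hence
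\[Z(t)=U(t)^\top T_e(t)\,U'(t)\]
has the same rank as $M_j(t)$, which is $\rho$ for all small $t$. When we differentiate $Z$, every term containing some $\dot U_f$ vanishes by~\eqref{eq:basis}. Therefore
\[\dot Z(0)=(U^\top a)(U'^\top b)^\top .\]
By~\eqref{eq:tangent}, either $U^\top a\in\col Z(0)$ or $U'^\top b\in\col Z(0)^\top$. Since $M=UZ(0)U'^\top$, this means that $Qa\in\col M$ or $Q'b\in\col M^\top$.

On the other hand, $P_eMP_{\bar e}=X_e$ has the same rank as $M$. So $P_e$ is injective on $\col M$, and $P_{\bar e}$ is injective on $\col M^\top$. By~\eqref{eq:ab}, these projectors annihilate the nonzero vectors $Qa$ and $Q'b$ respectively. This is a contradiction.
\end{proof}

A bridge with a single edge can be detected by the Hessian alone, which leads to Theorem~\ref{thm:second}.

\begin{proof}\textbf{(Theorem~\ref{thm:second})}
Let $\theta$ be second-order critical with $X\notin\{0,T\}$. By~\eqref{eq:crit} and Lemma~\ref{lem:fullrank}, $\rho_e<r_e$ for some $e$. Define $\rho$ and $\cE$ with $q=r$, and take $e=(u,v)\in\cE$.

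We first show that $\{u,v\}$ is stationary. Since $\rho_e<R_e$, the matrices $A_e$ and $A_{\bar e}$ are not both injective. After reversing $e$ if necessary, there is a unit vector $w$ with $A_{\bar e}w=0$. For $z\in\cK_e$ and $z'\in\cK_{\bar e}$, move the cores at $u$ and $v$ so that the two interfaces become $A_e+szw^\top$ and $A_{\bar e}+tz'w^\top$. The tensor becomes $X+t\,A_ew\otimes z'+st\,z\otimes z'$. The quadratic part of the loss in $(s,t)$ is
\[\tfrac12t^2\|A_ew\otimes z'\|^2-st\,\langle T-X,z\otimes z'\rangle .\]
It has no $s^2$ term, so it is nonnegative only if $T-X\perp z\otimes z'$. These tensors span $\cS(\{u,v\})$, so $\{u,v\}$ is stationary.

If $e$ and $\bar e$ were both wide, then $u,v$ would be a bridge. For almost every teacher, Lemma~\ref{lem:generic} excludes this. So we may assume that $e$ is not wide, and Lemma~\ref{lem:narrow} gives $d_u=1$. This proves (a). In case (b), $e$ has at least two predecessors. By Lemma~\ref{lem:narrow} they all lie in $\cE$, and one of them has $\rho_f=1$. Hence $\rho=1$, and $X$ has rank one across every edge at $u$.
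\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:flow})}
It is enough to show that all trajectories are bounded. Then Theorems~\ref{thm:loja} and~\ref{thm:second}(a) show that almost every trajectory has a limit with $X\in\{0,T\}$, and the initial loss excludes $X=0$.

For invertible $G$, the loss is unchanged when $(\theta_e,\theta_{\bar e})$ is replaced by $(\theta_eG,\theta_{\bar e}G^{-\top})$. Differentiating at $G=I$ gives $\theta_e^\top\nabla_{\theta_e}L=(\nabla_{\theta_{\bar e}}L)^\top\theta_{\bar e}$. It follows that $\theta_e^\top\theta_e-\theta_{\bar e}^\top\theta_{\bar e}$ is constant along the flow. Also $X(\theta)$ stays bounded, because $L$ does not increase. If a trajectory were unbounded, then by homogeneity $\theta/\|\theta\|$ would have a limit point $\eta$ with
\[\|\eta\|=1,\qquad X(\eta)=0,\qquad \eta_e^\top\eta_e=\eta_{\bar e}^\top\eta_{\bar e}\quad\text{for all }e .\]
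Taking traces, all cores of $\eta$ have the same positive norm. Let $V_e\ne0$ be the common row space of $\eta_e$ and $\eta_{\bar e}$. For $e=(u,v)$, the matrix $\eta_e$ vanishes on $V_e^\perp$ and maps $V_e$ injectively into $H_u\otimes\bigotimes_{f\in p(e)}V_f$. By induction on the tail, each interface $A_e$ of $\eta$ has kernel exactly $V_e^\perp$. So $X(\eta)_e=A_eA_{\bar e}^\top$ has rank $\dim V_e>0$, a contradiction.
\end{proof}

It remains to treat the exceptional targets.

\begin{proof}\textbf{(Theorem~\ref{thm:worst})}
Number the nodes $1,\dots,N$.

\medskip\noindent\emph{Sufficiency.}
Let $R>(r-1)d^{N-2}$, and take a local minimum with the property in Lemma~\ref{lem:slide}. For $k\le N-2$, the matrix $A_{(k,k+1)}$ has $d^k<R$ rows, so $(k+1,k)$ is loose. Hence $\{1,\dots,N-1\}$ is stationary, and by symmetry so is $\{2,\dots,N\}$.

Suppose that $X\ne T$. Then neither $(N,N-1)$ nor $e=(1,2)$ is loose, since otherwise the whole path would be stationary. The first stationary set shows that $X$ is obtained from $T$ by projecting the last mode, so $\cX_e\subseteq\cT_e$. The second shows that $X_e=P_eT_e$, so this inclusion is strict. As $e$ is not loose, $s_e=\rho_e\le r-1$. As $(N,N-1)$ is not loose, \eqref{eq:interface} gives $R=s_{(N-1,N)}\le(r-1)d^{N-2}$, a contradiction.

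\medskip\noindent\emph{Necessity.}
Put $m=r-1$, and let $r\le R\le md^{N-2}$. We index the entries of a tensor by words of length $N$ over $\{1,\dots,d\}$. Write $G_k(x)$ for the slice of core $k$ at the letter $x$, so that $X[x_1\dots x_N]=G_1(x_1)\cdots G_N(x_N)$. For $1\le k\le N-1$ let
\[n_k=\max\bigl(m,\lceil R/d^{N-1-k}\rceil\bigr).\]
Then $n_1=m$, $n_{N-1}=R$ and $n_{k+1}\le dn_k$. So we can choose sets $W_k$ of $n_k$ words of length $k$, containing the constant words $i^k$ for $i\le m$, such that every word of $W_{k+1}$ extends a word of $W_k$. Let $W'_k$ consist of the reversals of the words in $W_{N-k}$.

Label the coordinates of the bond between nodes $k$ and $k+1$ by the disjoint union of $W_k$ and $W'_k$, with $i^k\in W_k$ identified with $i^{N-k}\in W'_k$ for $i\le m$. This takes $n_k+n_{N-k}-m$ labels. That number is at most $R$, because either one of $n_k,n_{N-k}$ equals $m$, or both are at most $\lceil R/2\rceil$. Any remaining coordinates are unused. The single row of $G_1(x)$ and the single column of $G_N(x)$ are labeled by the empty word.

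Let $G_k(x)$ have entry one at $(w,wx)$ whenever $k<N$ and $wx\in W_k$, and at $(xw',w')$ whenever $k>1$ and $xw'\in W'_{k-1}$. All its other entries are zero. By induction, $G_1(x_1)\cdots G_k(x_k)$ is the coordinate vector of $x_1\dots x_k$ if this word is in $W_k$, and is zero otherwise. The analogous statement holds for products from the right and $W'_k$. Hence $X=\sum_{i\le m}\mathbf e_i^{\otimes N}$, where the $\mathbf e_i$ are the standard basis vectors. Take
\[T=X+\varepsilon\,\mathbf e_r^{\otimes N},\qquad\varepsilon>0 .\]
This target has ranks $r$, so the minimum of $L$ is zero, while our point has loss $\varepsilon^2/2$.

Consider nearby cores $\tilde G_k$, with tensor $\tilde X$, and put $\alpha=\tilde G_1(r)$ and $\beta=\tilde G_N(r)$. The words of $W'_1$ label all $R$ coordinates of the first bond. So the entries $\tilde X[rw']$ for $w'\in W'_1$ form the product of $\alpha$ with a matrix close to the identity, and their squares sum to at least $\|\alpha\|^2/2$. Likewise the squares of the entries $\tilde X[wr]$ for $w\in W_{N-1}$ sum to at least $\|\beta\|^2/2$. Words of the first kind begin with $r$ and end with a smaller letter, and words of the second kind do the opposite. So the two families are disjoint, and $T$ vanishes on both. Let $K=G_2(r)\cdots G_{N-1}(r)$, and let $\tilde K$ be its perturbed value. Adding the entry $r^N$, we obtain
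\[\|\tilde X-T\|^2\ \ge\ \frac{\|\alpha\|^2+\|\beta\|^2}{2}+(\varepsilon-\alpha\tilde K\beta)^2
\ \ge\ \varepsilon^2+\Bigl(\frac12-\varepsilon\|\tilde K\|\Bigr)\bigl(\|\alpha\|^2+\|\beta\|^2\bigr).\]
Our point is therefore a spurious local minimum whenever $\varepsilon\|K\|<1/2$.

If $r\le R\le m(d-1)^{N-2}$, then $d-1\ge2$, and we can build the sets $W_k$ from the $d-1$ letters other than $r$. Then $K=0$ and $\varepsilon$ is arbitrary. The relative error $\varepsilon/\sqrt{m+\varepsilon^2}$ tends to one as $\varepsilon\to\infty$.
\end{proof}

The same example explains the hypothesis $r\ge2$ in Theorem~\ref{thm:main}. Take the point above with $N=3$ and $d=R=2$, and change the target to $\mathbf e_1^{\otimes3}+\varepsilon\,\mathbf e_2\otimes\mathbf e_1\otimes\mathbf e_2$. The estimate applies with $K=G_2(1)$, which has norm one, so the point is a spurious local minimum for $\varepsilon<1/2$. Attaching an identity matrix to the middle input turns it into a spurious local minimum of a Tucker network with $R=(2,2,2)$. Up to scaling and orthogonal changes of basis, an open set of teachers with ranks $(2,1,2)$ has this form.

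\section{Conclusion}

For a generic teacher, every local minimum of a tree tensor network has the largest possible ranks, and it is global when the network can represent the teacher. For tensor trains the only non-strict saddles represent zero, which gives convergence of gradient flow. In the worst case, spurious local minima survive up to an exponentially large bond dimension.

Our argument gives no rate of convergence. A natural next step is a quantitative version, for example a bound on the negative curvature at saddles when the teacher cores are Gaussian. It is also open whether gradient flow avoids the remaining saddles in Theorem~\ref{thm:second} from almost every initial point.

\end{document}
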